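# Proper Reconstruction of High-Order Tensors and Tree Ensembles by Linear Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

XORs of terms, additive tree ensembles and low-rank tensors are all sums of products of one-variable functions. Such sums can be learned from queries in polynomial time (Beimel et al., 2000), but the learner returns a weighted automaton. Whether it can return a short sum of products has remained open outside the bounded-rank and non-degenerate cases. We treat this as a distillation problem and adapt the prefix-probing method of Boix-Adserà (2024) and Le and Weber (2026). Over any fixed finite field, we decompose every tensor of rank $s$, order $d$ and bounded side length into $\mathrm{poly}(d,s)$ products in polynomial time. For arbitrary side lengths the bound is quasi-polynomial in $s$. For tree ensembles and XORs of terms, we find an equivalent expression with at most $s^{1.71}$ terms in polynomial time. These results hold in the worst case. When the weights of an ensemble are randomly perturbed at high precision, we find an ensemble of exactly minimum size, which is NP-hard otherwise.

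## 1 Introduction

Many models add up simple pieces, each a product of functions of single coordinates. In a boosted forest the pieces are leaves, in an XOR of terms they are conjunctions, and in a tensor decomposition they are rank-one tensors. A single algorithm learns all of these models from queries (Beimel et al., 2000; Klivans and Shpilka, 2006). Its output, however, is a product of matrices in which the pieces are no longer visible. *Proper* reconstruction asks for a model of the original kind.

In this work, we regard the product of matrices as a source model and distill it. Le and Weber (2026), building on Boix-Adserà (2024), distill a network by growing root-prefix paths, pruning them with linear probes, bounding the number of survivors, and assembling the survivors into trees. They assume that the source linearly represents the relevant paths. A product of matrices supports exact linear probes with no such assumption. We show that these probes suffice for proper reconstruction.

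### 1.1 Contribution of this paper

We consider functions $f:[k]^d\to\mathbb F$ of the form
$$f(x)=\sum_{i=1}^s\prod_{j=1}^d u_{ij}(x_j).$$
These are the order-$d$ tensors of rank at most $s$, or equivalently the set-multilinear depth-three circuits with $s$ product gates. Both $s$ and $d$ may grow. We study the following question.

> Given such a function, can we write it as a sum of polynomially many products in polynomial time, with no assumption on the factors $u_{ij}$?

Our results are as follows.

1. The answer is yes over every fixed finite field when $k$ is bounded. For unbounded $k$, the time and the number of products are $s^{O(\log s)}$ times a polynomial (Theorem 4.2).
2. The answer is yes for every $k$, over $\mathbb Q$ or any finite field, when the products are weighted boxes. The output has at most $s^{1.71}$ boxes (Theorem 4.3). This covers tree ensembles and XORs of terms.
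3. If the boxes are arbitrary but their weights are random, the linear representation hypothesis holds automatically for a prefix or a suffix of every box. We use this to list all the true boxes and to find an ensemble of minimum size (Theorem 4.4).

We do not obtain a polynomial bound for general tensors with unbounded sides or over large fields.

### 1.2 Related works

**Learning sums of products.** Schapire and Sellie (1996) learn XORs of monotone terms and output an expression of the same kind. Beimel et al. (2000) handle XORs of arbitrary terms and general sums of products, with automata as hypotheses. Proper worst-case algorithms are known for bounded or slowly growing $s$ (Bhargava et al., 2021; Peleg et al., 2024; Bhargava and Shringi, 2025). For large $s$, proper algorithms require non-degenerate or perturbed factors (Bhaskara et al., 2014; Kayal and Saha, 2019).

**Decision trees and distillation.** Learning a single tree with queries is NP-hard, even if the output may be a constant factor too large (Koch et al., 2024). Blanc et al. (2022) propose richer interpretable hypotheses as a milestone toward proper learning. Boix-Adserà (2024) introduced probing with a packing bound and asked about targets beyond trees. Le and Weber (2026) extend the method to iterated tree computations.

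**Borrowed tools.** For $k=2$ over $\mathbb F_2$, our outputs are the pseudo-Kronecker expressions of logic synthesis (Davio et al., 1978; Drechsler, 1999). Our corner count is the weight of the extended truth vector used there, and lower bounds by the same three-way recursion appear in Nishitani and Shimizu (1994). Solving the cheaper subproblems first goes back to Ehrenfeucht and Haussler (1989). We also use the zero test of Raz and Shpilka (2005), the estimator of Karp et al. (1989), and lattice reduction in the manner of Lagarias and Odlyzko (1985).

## 2 Preliminaries

Throughout, $\mathbb F$ is $\mathbb Q$ or a finite field, $[k]=\{1,\dots,k\}$, and $k\ge2$. The *rank* $\mathrm{rk}(f)$ is the least number of product functions that sum to $f$.

**Ensembles.** For $0\le a<b\le k$, the *interval* $(a,b]$ is $\{a+1,\dots,b\}$. A *box* is a product of intervals. A *rule* is a scalar multiple of the indicator of a box, and an *ensemble* is a sum of rules. We write $\rho(f)$ for the least number of rules that sum to $f$.

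A sum of axis-aligned decision trees with $s$ leaves in total has $\rho\le s$ on the grid cut out by its thresholds. Conversely, a rule is a tree with at most $2d$ tests. For $k=2$ and $\mathbb F=\mathbb F_2$, an ensemble is an XOR of terms and $\rho=\mathrm{rk}$.

**Linear representations.** A *linear representation* of $f$ is a family of matrices with
$$f(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d).$$
This is a layered weighted automaton, also called a tensor train. We write $N\ge dk$ for its bit length. The following facts are known.

**Lemma 2.1.** *Given $s\ge\mathrm{rk}(f)$, a linear representation of $f$ can be computed in polynomial time from any one of:*

- *(a) an explicit sum of products of any length, or an ordered decision diagram, that computes $f$;*
- *(b) for $\mathbb F=\mathbb F_q$, an oracle for the multilinear form $\sum_x f(x)\prod_j\lambda_j(x_j)$ over an extension field with at least $d^2s/\delta$ elements, with success probability $1-\delta$;*
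- *(c) membership queries, together with equivalence queries whose hypotheses are weighted automata.*

For (a), use diagonal matrices or the transition matrices of the diagram. Part (b) is the usual black-box model of circuit reconstruction, and we recall its proof in Appendix A. For (c), Beimel et al. (2000) learn any function on words in time polynomial in the rank of its Hankel matrix, the alphabet size and the counterexample length. Extending $f$ by zero to words of other lengths gives Hankel rank at most $(d+1)s$.

## 3 Structured reconstruction framework

A root-prefix path in a decision tree fixes coordinates. Our paths may apply any linear functional to them.

**Definition 3.1 (Prefix and residual).** A *prefix* is a sequence $\pi=(\lambda_1,\dots,\lambda_j)$ of vectors in $\mathbb F^k$. Its *residual* is the function on $[k]^{d-j}$ given by
$$f_\pi(y)=\sum_{x\in[k]^j}f(x,y)\prod_{t\le j}\lambda_t(x_t).$$

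**Definition 3.2 (Jumps).** For $v\in\{0,\dots,k\}$, the *jump* $\Delta_v$ acts on the first coordinate by
$$\Delta_vg(y)=g(v+1,y)-g(v,y),\qquad\text{where } g(0,\cdot)=g(k+1,\cdot)=0.$$

The $k+1$ jumps sum to zero. The indicator of $(a,b]$ has jump $1$ at $a$, jump $-1$ at $b$, and no others.

**Definition 3.3 (Corner mass).** A *corner* of $g:[k]^r\to\mathbb F$ is a point $v\in\{0,\dots,k\}^r$ such that applying $\Delta_{v_1},\dots,\Delta_{v_r}$ in turn gives a nonzero scalar. The *corner mass* $\mu(g)$ is the number of corners divided by $2^r$.

A box has exactly $2^r$ corners, so $\mu(g)\le\rho(g)$.

### 3.1 Source class and target class

The source is a linear representation of $f$. The target is a sum of products, or an ensemble, that equals $f$ everywhere.

**On probing.** Put $\varphi(\pi)=\prod_{t\le j}\big(\sum_a\lambda_t(a)A_t(a)\big)$. Let $R_j$ be the span of the column vectors $A_{j+1}(y_{j+1})\cdots A_d(y_d)$. Then
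$$f_\pi=0\iff\varphi(\pi)R_j=0.$$
We call this test the *probe*. The space $R_{j-1}$ is spanned by the spaces $A_j(a)R_j$. A backward pass therefore finds a basis of each $R_j$ consisting of such matrix products, and each probe takes polynomial time. A forward pass does the same for the span $L_j$ of the row vectors $A_1(x_1)\cdots A_j(x_j)$.

**On stitching.** If $\lambda_1,\dots,\lambda_k$ is a basis of $\mathbb F^k$ with dual basis $\lambda_1^*,\dots,\lambda_k^*$, then
$$g(x,y)=\sum_{a=1}^k\lambda_a^*(x)\,g_{\lambda_a}(y).\tag{1}$$
Similarly, for any $v^*\in\{0,\dots,k\}$, telescoping gives
$$g(x,y)=\sum_{v<v^*}\mathbf 1_{(v,v^*]}(x)\,\Delta_vg(y)-\sum_{v>v^*}\mathbf 1_{(v^*,v]}(x)\,\Delta_vg(y).\tag{2}$$
Thus ensembles for all but one of the jumps combine into an ensemble for $g$, and the numbers of rules add.

## 4 Efficient reconstruction

### 4.1 The minimum size is hard to attain

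Some loss in size is unavoidable in the worst case. Tensor rank over finite fields is NP-hard (Håstad, 1990), and for ensembles a single coordinate is enough.

**Lemma 4.1.** *Computing $\rho(f)$ over $\mathbb Q$ is NP-hard, even for $d=1$.*

The proof, a standard reduction from 3-Partition, is in Appendix A.

### 4.2 Reconstruction in the worst case

Our two main theorems make no assumption on the factors or the weights.

**Theorem 4.2 (Tensors).** *There is a randomized algorithm that, given a linear representation of $f:[k]^d\to\mathbb F_q$ of rank $s\ge1$, always returns product functions that sum to $f$. Their expected number is at most $(d+1)s^p$, and the expected time is $\mathrm{poly}(N,q)\,s^p$, where*
$$p=O\big(q\log(q\min\{k,s\})\big).$$

**Theorem 4.3 (Ensembles).** *There is a randomized algorithm that, given a linear representation of $f:[k]^d\to\mathbb F$ and a bound $s\ge\rho(f)$, runs in time $\mathrm{poly}(N,s,\log(1/\delta))$. With probability at least $1-\delta$, it returns an ensemble that equals $f$ and has at most $\rho(f)^{1.71}$ rules.*

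**Efficiency.** For fixed $q$ and $k$, the exponent $p$ is a constant. With Lemma 2.1(b), Theorem 4.2 is then a polynomial-time proper reconstruction algorithm from black-box access.

The exponents in Theorem 4.3 are absolute. With Lemma 2.1(a), it compresses any explicit forest or XOR of terms to size $\mathrm{OPT}^{1.71}$. With Lemma 2.1(c), it learns either class exactly and returns a member of that class. The intermediate equivalence queries are still automata, so we do not claim a proper PAC learner.

**Improvement over earlier algorithms.** The proper worst-case algorithms in Section 1.2 find optimal decompositions, but their running times are at least exponential in $s$. Expanding the automaton can produce $k^d$ products, and the standard recursion for an optimal pseudo-Kronecker expression may visit $3^d$ prefixes. To our knowledge, no earlier polynomial-time algorithm guaranteed $\mathrm{poly}(d,s)$ terms, even for XORs of terms.

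**The reconstruction algorithm.** A *step* is a call to Race whose residual is nonzero. To run several calls *in rounds* is to advance each unfinished call by one step per round, counting the steps of its subcalls. A call is finished once it needs no further step. All calls use independent randomness.

> **Algorithm 1: Race$(\pi)$**
>
> If the probe finds $f_\pi=0$, return the empty sum. If $|\pi|=d$, return the scalar $f_\pi$. Otherwise proceed as follows.
>
> *Tensor version.*
> 1. Let $\mathcal V$ consist of the vectors $e_a+\gamma e_b$ for $a\ne b$ and $\gamma\in\mathbb F_q$, together with $4(qk)^3$ independent uniform vectors in $\mathbb F_q^k$.
> 2. Run Race$(\pi\lambda)$ for $\lambda\in\mathcal V$ in rounds, until the finished calls include $k-1$ linearly independent vectors $\lambda_1,\dots,\lambda_{k-1}$. Abandon the other calls.
> 3. Let $u^*$ span the common kernel of these vectors. Draw $\lambda_k$ uniformly subject to $\lambda_k\cdot u^*=1$, and run a new call Race$(\pi\lambda_k)$ to completion.
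> 4. Return the sum given by (1).
>
> *Ensemble version.*
> 1. Run Race$(\pi\Delta_v)$ for $v=0,\dots,k$ in rounds, until at most two calls are unfinished.
> 2. Take the two slowest calls, breaking ties arbitrarily. Choose one of them, $v^*$, by a fair coin. Abandon it and complete the other.
> 3. Return the sum given by (2).

> **Algorithm 2: Ensemble reconstruction**
>
> *Phase 1.* Run the ensemble version of Race on the empty prefix. Restart whenever it exceeds $2(d+1)s^5$ steps, for at most $\lceil\log_2(2/\delta)\rceil$ attempts. Let $M$ be the number of rules returned.
>
> *Phase 2.* Start again from the empty prefix and proceed level by level. At each surviving prefix $\pi$:
> 1. Use the Phase 1 ensemble to estimate each $\mu(\Delta_vf_\pi)$ to within $\eta=10^{-5}/d$.
> 2. Discard an extension $v^*$ with the largest estimate, and all extensions whose residual is zero.
>
> Abort if a level has more than $M^2$ survivors. Otherwise stitch the survivors by (2).

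**Phase 1.** Pruning zero residuals is not enough, since a single box already has $2^d$ corners. The race finds cheaply all but one of the extensions that stitching needs. The last extension may retain almost every term, and we cannot afford to compare the candidates for it. We therefore choose it at random. In expectation, this choice removes enough terms to pay for the race.

**Phase 2.** Once some explicit ensemble is known, corner masses can be estimated by sampling. Discarding the heaviest extension never increases the sum of $\mu^{p_0}$ over a level, where $p_0=\log2/\log(3/2)<1.71$. Every survivor has mass at least one, which bounds the number of survivors.

The proofs are in Appendices B and C.

### 4.3 Recovering the rules under perturbed weights

**Theorem 4.4.** *Fix arbitrary boxes $B_1,\dots,B_s$. Let $f=\sum_iw_i\mathbf 1_{B_i}$, where the $w_i\in\mathbb Q$ are independent and each takes any given value with probability at most $\theta$. Given $s$ and a linear representation of $f$, a deterministic $\mathrm{poly}(N,s)$-time algorithm has the following guarantees.*

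- *(a) With probability at least $1-ds\theta$, it returns a list of at most $dk^2s^4$ boxes that contains every $B_i$.*
- *(b) With probability at least $1-2^{\mathrm{poly}(d,k,s)}\theta$, it also returns an ensemble for $f$ with exactly $\rho(f)$ rules.*

Part (a) needs only $O(\log(ds))$ random bits per weight, while part (b) needs polynomially many. The boxes may overlap and may be linearly dependent. The proof, in Appendix D, follows the probe-and-pack argument of Le and Weber most closely. Their representation hypothesis becomes a lemma, and their packing bound is replaced by one that depends on neither depth nor norms.

## 5 Conclusion and discussion

We showed that an automaton for a short sum of products can be converted back into a short sum of products. The conversion takes polynomial time for tree ensembles, for XORs of terms, and for tensors with bounded sides over a fixed finite field.

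Three questions remain. The first is whether general tensors admit a polynomial bound. Over a large field a random functional removes almost no terms, so our argument does not apply. The second is whether a representation that is accurate only on a data distribution suffices, which would give a proper PAC learner with membership queries. The third is whether the exponent $1.71$ can be brought close to one.

## A Proofs of Lemmas 2.1(b) and 4.1

**Proof of Lemma 2.1(b).** Let $E$ be the extension field. The slices $f(x,\cdot)$ with $x\in[k]^j$ span a space of dimension at most $s$. We construct sets $P_j\subseteq[k]^j$ whose slices form bases of these spaces, starting with the empty string as the only element of $P_0$.

The slices indexed by $P_{j-1}\times[k]$ span the space at level $j$. Evaluate their multilinear forms at $s$ random points over $E$. By the Schwartz–Zippel lemma, each new point shrinks a nonzero kernel of the evaluation map, except with probability $d/|E|$. So evaluation is injective at all levels, except with probability $d^2s/|E|\le\delta$.

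Gaussian elimination now selects $P_j$ and expresses each slice $(x,a)\in P_{j-1}\times[k]$ in this basis. The coefficients are unique, so they lie in $\mathbb F_q$. They form row $x$ of $A_j(a)$. If $P_1$ is empty, then $f=0$. Otherwise $P_d$ is a single point, and we multiply $A_d$ by the value of $f$ there. ∎

**Proof of Lemma 4.1.** Take a 3-Partition instance $a_1,\dots,a_{3t}\in(B/4,B/2)$ with sum $tB$. Let $k=4t-1$, and let $f$ have jumps $a_1,\dots,a_{3t}$ followed by $t$ copies of $-B$.

View each rule as an edge between the endpoints of its interval. In any ensemble for $f$, the jumps in each connected component sum to zero, so each component contains a copy of $-B$. With at most $3t$ edges on $4t$ vertices there are at least $t$ components. Each then contains exactly one copy of $-B$, which gives a valid partition. Conversely, a valid partition gives $t$ stars with three edges each. ∎

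## B Proof of Theorem 4.2

**Reducing the side length.** In each coordinate $j$, the $k$ slices of $f$ span a space of dimension at most $s$. Their linear relations are the vectors $\lambda$ with $L_{j-1}\big(\sum_a\lambda(a)A_j(a)\big)R_j=0$, so we can compute them. Let $k'$ be the largest of these dimensions, or $2$ if that is larger. Keep $k'$ spanning slices in each coordinate.

The resulting subtensor has the same rank as $f$, and $f$ is its image under known linear maps on the individual coordinates. Such maps send products to products. We may therefore assume $k\le\max\{2,s\}$.

**Notation.** Put $K=qk\ge4$ and $p=\lceil4q\ln(20K^4)\rceil$. Note that $|\mathcal V|\le5K^3$. Every race ends because $\mathcal V$ spans $\mathbb F_q^k$, and the output is correct by (1).

Let $T(\pi)$ be the number of steps that Race$(\pi)$ takes if run to completion. The call returns at most $T(\pi)$ products. Probing, scheduling and stitching cost $\mathrm{poly}(N,q)$ per step. It therefore suffices to prove the following lemma.

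**Lemma B.1.** *If $f_\pi$ has $r$ coordinates and rank $s$, then $\mathbb E\,T(\pi)\le(r+1)s^p$.*

*Proof.* We induct on $r$. The cases $s=0$ and $r=0$ are immediate. Otherwise write $f_\pi=\sum_{i=1}^su_i\otimes g_i$, where each $u_i\in\mathbb F_q^k$ is nonzero and each $g_i$ is a product. Let $c_\lambda$ be the fraction of indices $i$ with $\lambda\cdot u_i\ne0$. Then $\mathrm{rk}(f_{\pi\lambda})\le c_\lambda s$, so
$$\mathbb E\,T(\pi\lambda)\le rs^pc_\lambda^p.$$
Let $1-\beta$ be the largest fraction of the $u_i$ that lie on one line through the origin, and let $u$ span such a line.

Let $\mathcal B\subseteq\mathcal V$ be any $k-1$ independent vectors, chosen as a function of $\mathcal V$ alone. The race lasts at most $\sum_{\lambda\in\mathcal B}T(\pi\lambda)$ rounds, and each round costs at most $|\mathcal V|$ steps. Hence
$$\mathbb E\,T(\pi)\le1+rs^p\Big(5K^3\,\mathbb E\sum_{\lambda\in\mathcal B}c_\lambda^p+\mathbb E\,c_{\lambda_k}^p\Big).\tag{3}$$
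We show that the bracket is at most one for a suitable $\mathcal B$.

*The last extension.* Condition on the outcome of the race. At least a $\beta$ fraction of the $u_i$ are not multiples of $u^*$. For each of these, $\lambda_k\cdot u_i$ is uniform in $\mathbb F_q$. Thus
$$\mathbb E\,c_{\lambda_k}^p\le\mathbb E\,c_{\lambda_k}\le1-\beta/q.$$
It remains to bound the first term in the bracket by $\beta/q$.

*The race when $\beta\le1/2$.* Choose $b$ with $u(b)\ne0$, and let
$$\mathcal B=\{e_a-(u(a)/u(b))\,e_b:a\ne b\}.$$
These vectors annihilate $u$, so each has $c_\lambda\le\beta$. Since $2^p\ge20K^4$,
$$5K^3k\beta^p\le\frac\beta q\cdot5K^4\,2^{1-p}\le\frac\beta q.$$

*The race when $\beta>1/2$.* Call $\lambda$ *good* if $c_\lambda\le1-1/(4q)$. For uniform $\lambda$ we have $\mathbb E(1-c_\lambda)=1/q$. So for any subspace $U$ of dimension at most $k-2$,
$$\frac1q\le\Pr[\lambda\in U]+\Pr[\lambda\text{ is good and }\lambda\notin U]+\frac1{4q}.$$
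The first probability is at most $q^{-2}\le1/(2q)$, so the second is at least $1/(4q)$.

Split the random vectors of $\mathcal V$ into $k$ batches of size $4qK^2$. While the good vectors seen so far span dimension at most $k-2$, the next batch enlarges their span, except with probability $e^{-K^2}$. So $k-1$ independent good vectors exist, except with probability $ke^{-K^2}$. Let $\mathcal B$ be such a set if one exists, and $\{e_1,\dots,e_{k-1}\}$ otherwise. Then
$$5K^3\,\mathbb E\sum_{\lambda\in\mathcal B}c_\lambda^p\le5K^3k\big(e^{-p/(4q)}+ke^{-K^2}\big)\le\frac1{4q}+\frac1{4q}\le\frac\beta q.$$
Here we used the choice of $p$, the bound $k\le K/2$, and $10K^5\le e^{K^2}$ for $K\ge4$.

In both cases, (3) gives $\mathbb E\,T(\pi)\le1+rs^p\le(r+1)s^p$. ∎

## C Proof of Theorem 4.3

Assume $f\ne0$. By (2), any ensemble returned by either phase equals $f$.

### C.1 Phase 1 finds some short ensemble

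**Lemma C.1.** *If $f_\pi$ has $r$ coordinates and $\rho(f_\pi)=s$, then the ensemble version of Race takes at most $(r+1)s^5$ steps in expectation.*

*Proof.* We again induct on $r$, and may assume $r,s\ge1$. Fix an ensemble for $f_\pi$ with $s$ rules. Let $c_v$ be the fraction of its rules whose first interval has $v$ as an endpoint. Then
$$\rho(\Delta_vf_\pi)\le c_vs,\qquad c_v\le1,\qquad\sum_vc_v=2.$$
Let $H$ index two largest values of $c_v$. Every $v\notin H$ has $c_v\le2/3$.

Let $T_v$ be the number of steps that call $v$ would take if run to completion, and let $G$ index the two slowest calls. The race lasts $\max_{v\notin G}T_v$ rounds, which also bounds the steps spent on the abandoned call. Averaged over the coin, the subcalls cost at most
$$2\sum_{v\notin G}T_v+\frac12\sum_{v\in G}T_v\;\le\;2\sum_{v\notin H}T_v+\frac12\sum_{v\in H}T_v.$$
The inequality holds because $\sum_{v\in G}T_v\ge\sum_{v\in H}T_v$. By induction, the expected total is at most
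$$1+rs^5\Big(2\sum_{v\notin H}c_v^5+\frac12\sum_{v\in H}c_v^5\Big).$$
Since $2(2/3)^4<1/2$, the bracket is at most $\frac12\sum_vc_v=1$. ∎

By Markov's inequality, each attempt in Phase 1 succeeds with probability at least $1/2$. So, except with probability $\delta/2$, Phase 1 returns $M\le2(d+1)s^5$ rules.

### C.2 Phase 2 keeps few prefixes

Recall that $p_0=\log2/\log(3/2)=1.70951\ldots$, so $(2/3)^{p_0}=1/2$.

**Lemma C.2.** *Every nonzero $g$ has $\mu(g)\ge1$. If $g$ also has at least one coordinate and $\mu(\Delta_{v^*}g)\ge\max_v\mu(\Delta_vg)-2\eta$, then*
$$\sum_{v\ne v^*}\mu(\Delta_vg)^{p_0}\le(1+4\eta)\,\mu(g)^{p_0}.$$

*Proof.* A nonzero scalar has mass one. For functions with at least one coordinate, the definition gives $\mu(g)=\frac12\sum_v\mu(\Delta_vg)$. If $g\ne0$, some jump is nonzero by (2). The jumps sum to zero, so at least two are nonzero. Induction now gives $\mu(g)\ge1$.

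Put $c_v=\mu(\Delta_vg)/\mu(g)$, so that $\sum_vc_v=2$. Corner mass is subadditive, and each jump is minus the sum of the others. Hence $t:=\max_vc_v\le1$. Remove one largest $c_v$, and let $S$ be the sum of the $p_0$-th powers of the remaining values. These values are at most $t$ and sum to $2-t$. We claim that $S\le1$.

- If $t\le2/3$, then $S\le t^{p_0-1}(2-t)$. This expression increases on $[0,2/3]$ and equals $1$ at $t=2/3$.
- If $t\ge2/3$, the remaining values are majorized by $(t,2-2t,0,\dots,0)$, so $S\le t^{p_0}+(2-2t)^{p_0}$. This expression is convex in $t$ and equals $1$ at both $t=2/3$ and $t=1$.

Since $\mu(g)\ge1$, we have $c_{v^*}\ge t-2\eta$. Removing $c_{v^*}$ instead of $t$ therefore adds at most $2\eta p_0\le4\eta$ to $S$. ∎

**Estimating the mass.** Applying jumps to the Phase 1 ensemble writes any residual $g$ as a sum of $M'\le M$ rules. If $M'=0$, its mass is zero. Otherwise choose a uniform rule, and then a uniform corner $v$ of its box. Let $n(v)$ be the number of these rules whose box has $v$ as a corner. Adding their signed weights tells us whether $v$ is a corner of $g$. Put
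$$Y=M'\cdot\mathbf 1[v\text{ is a corner of }g]/n(v).$$
If $g$ has $r$ coordinates, the point $v$ is drawn with probability $n(v)/(M'2^r)$. So $\mathbb EY=\mu(g)$ and $0\le Y\le M$.

Phase 2 makes at most $d(k+1)M^2$ estimates. By Hoeffding's inequality, $O(M^2\eta^{-2}\log(dkM/\delta))$ fresh samples per estimate make all of them accurate, except with probability $\delta/2$.

**Counting the survivors.** Suppose all estimates are accurate. By Lemma C.2, the number of survivors at any level is at most
$$\sum_{\pi\text{ surviving}}\mu(f_\pi)^{p_0}\le(1+4\eta)^d\mu(f)^{p_0}\le1.0001\,\rho(f)^{p_0}.$$
If $\rho(f)=1$, there is at most one survivor. If $\rho(f)\ge2$, there are at most $\rho(f)^{1.71}$, because $2^{1.71-p_0}>1.0001$. Since $\rho(f)\le M$, the algorithm does not abort. Each survivor at level $d$ contributes one rule. ∎

## D Proof of Theorem 4.4

### D.1 A prefix or a suffix is linearly represented

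For $1\le j<d$, view $f$ as a matrix $F_j$ with rows indexed by the first $j$ coordinates and columns by the rest. Then $F_j=\sum_iw_ia_{ij}b_{ij}^{\top}$, where $a_{ij}$ and $b_{ij}$ are the indicators of the prefix and suffix of $B_i$. In particular, $F_j$ has rank at most $s$.

**Lemma D.1.** *With probability at least $1-ds\theta$, for all $i$ and $j$, either $a_{ij}$ lies in the column space of $F_j$ or $b_{ij}$ lies in its row space.*

*Proof.* Fix $i$, $j$ and all weights other than $w_i$, and drop the subscripts on $F$, $a$ and $b$. Suppose both memberships fail at some value of $w_i$. Then there is a vector $z$ with $Fz=0$ and $b^{\top}z=1$. For every $t\ne0$, the column space of $F+tab^{\top}$ contains $a$, and hence also the column space of $F$. So every other value of $w_i$ gives strictly larger rank. At most one value can have this property, and a union bound finishes the proof. ∎

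### D.2 Few boxes are linearly represented

For a space $V$ of functions on $[k]^r$ and an interval $I$, let $V_I=\{g:\mathbf 1_I\otimes g\in V\}$. Write $\tau(m)=m(m+1)/2$.

**Lemma D.2 (Packing).** $\sum_I\tau(\dim V_I)\le\tau(\dim V)$.

*Proof.* Sort the $\tau(k)$ intervals by nonincreasing $\dim V_I$. Greedily select intervals $I_1,\dots,I_k$ with linearly independent indicators, and put $m_t=\dim V_{I_t}$. The subspaces $\mathbf 1_{I_t}\otimes V_{I_t}$ of $V$ form a direct sum, so $\sum_tm_t\le\dim V$.

Taking jumps identifies intervals with signed edges of the complete graph on $\{0,\dots,k\}$. A forest with $t-1$ edges spans at most $\tau(t-1)$ edges. Hence $I_t$ occurs among the first $\tau(t-1)+1$ sorted intervals. The $t$ intervals in positions $\tau(t-1)+1,\dots,\tau(t)$ therefore have $\dim V_I\le m_t$. Using $\tau(m_t)\le m_t^2\le m_{t'}m_t$ for $t'<t$, we get
$$\sum_I\tau(\dim V_I)\le\sum_tt\,\tau(m_t)\le\sum_t\tau(m_t)+\sum_{t'<t}m_{t'}m_t=\tau\Big(\sum_tm_t\Big).\qquad∎$$

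To list the boxes whose indicators lie in $V$, grow sequences of intervals. Keep $(I_1,\dots,I_t)$ only if the iterated space $V_{I_1\cdots I_t}$ is nonzero. By Lemma D.2, at most $\tau(\dim V)$ sequences survive at each level. The survivors at the last level are exactly the required boxes.

Each of these tests takes polynomial time when $V$ is the row space of $F_j$. That space consists of the functions $cA_{j+1}(\cdot)\cdots A_d(\cdot)$ with $c\in L_j$. Such a function has the factor $\mathbf 1_I$ in its first coordinate exactly when
$$cA_{j+1}(a)R_{j+1}=0\quad(a\notin I),\qquad c\big(A_{j+1}(a)-A_{j+1}(a')\big)R_{j+1}=0\quad(a,a'\in I).$$
We then continue with $cA_{j+1}(\min I)$ in place of $c$. All the conditions are linear in the original $c$, with coefficients of polynomial bit length. After $t$ intervals, we check whether some solution leaves a vector that does not annihilate $R_{j+t}$. Column spaces are handled symmetrically.

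**Proof of part (a).** For each $j\in[d]$, list all boxes $P\times I\times S$ such that:

- $P$ is a box in the column space of $F_{j-1}$, or the empty product if $j=1$;
- $I$ is any interval;
- $S$ is a box in the row space of $F_j$, or the empty product if $j=d$.

The resulting list $\mathcal L$ has at most $d\,\tau(k)\tau(s)^2\le dk^2s^4$ entries.

Assume the conclusion of Lemma D.1 and fix $i$. Let $j$ be the first index for which $b_{ij}$ lies in the row space of $F_j$, or $j=d$ if there is none. Then either $j=1$, or $a_{i,j-1}$ lies in the column space of $F_{j-1}$. So $B_i\in\mathcal L$. ∎

### D.3 Selecting a minimum ensemble

**Proof of part (b).** Put $D=dk^2s^4$, $H_0=(s+1)!$ and $H=D2^DH_0$. Except with probability $(2H+1)^s\theta$,
$$e\cdot w\ne0\quad\text{for all nonzero }e\in\mathbb Z^s\text{ with }\|e\|_\infty\le H.\tag{4}$$
Assume (4) and the conclusion of part (a).

Choose $n\le D$ points such that restriction to them is injective on the span of $\mathcal L$. The vector $(\mathbf 1_B(x))_{B\in\mathcal L}$ is an entrywise product of $d$ vectors, each depending on one coordinate, so the backward pass of Section 3.1 finds such points. Let $Z\in\{0,1\}^{n\times s}$ be the unknown matrix of values of the true boxes at these points. We can compute $y=Zw$ by evaluating $f$. Consider the lattice
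$$\Lambda=\{c\in\mathbb Z^n:c\cdot y=0\}.$$

By Cramer's rule, $\ker Z^{\top}$ has a basis of integer vectors of Euclidean norm at most $H_0$, and these lie in $\Lambda$. Conversely, if $c\in\Lambda$ has norm at most $2^nH_0$, then (4) applied to $e=Z^{\top}c$ gives $c\in\ker Z^{\top}$.

We use the following result of Lenstra et al. (1982). In polynomial time one can find a basis $b_1,b_2,\dots$ of $\Lambda$ such that, whenever $\Lambda$ contains $t$ independent vectors of norm at most $H_0$, the vectors $b_1,\dots,b_t$ have norm at most $2^{n/2}H_0$. It follows that the basis vectors of norm at most $2^nH_0$ span exactly $\ker Z^{\top}$. This determines the column space of $Z$.

Keep the boxes in $\mathcal L$ whose value vectors lie in that column space. They include every $B_i$. A maximal independent subset has $\mathrm{rank}(Z)$ elements, and by injectivity its span contains $f$. Solving a linear system gives the weights.

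It remains to prove minimality. Take an ensemble for $f$ with $\rho(f)\le s$ rules, and let $Z'$ be the matrix of values of its boxes at the same points. The space $\ker Z'^{\top}$ is also spanned by vectors of $\Lambda$ of norm at most $H_0$. Hence $\ker Z'^{\top}\subseteq\ker Z^{\top}$, and
$$\mathrm{rank}(Z)\le\mathrm{rank}(Z')\le\rho(f).\qquad∎$$
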